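# A Short Proof of Mixed Vote Timing in a Three-Voter Election With Public Tallies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two-turn election of Yaish, Abramova and Böhme, in which two opposed informed voters choose when to cast a costly vote and a third, uninformed voter follows the public tally. Their main theorem says that, for suitable parameters, there is an equilibrium in which the informed voters mix between voting early and voting late. We prove it by checking a single rule: vote early with probability $p$, and otherwise vote late unless the election is already lost. The rule works for every $p\in(0,1)$ and every positive probability of an early uninformed vote, provided that the cost is small enough and the probability of a late uninformed vote is chosen to match. We also give short proofs of their characterization of last-minute voting and, with beliefs made explicit, of their result on early voting.

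## 1 Introduction

When the running count of an election is public, a ballot also affects the voters who come later. Casting it early may attract those who follow the leader. Holding it back may reveal that it is not worth its cost. Yaish, Abramova and Böhme [YA+24] capture this trade-off in a game with two turns and three voters. Their main theorem [YA+24, Theorem 4.10] is that the two motives can balance, so that voters randomize their timing in equilibrium.

Their argument treats a general profile with four unknown probabilities. It derives three cost thresholds, sums sixteen contributions from the game tree, solves the indifference equations, and intersects the resulting parameter ranges. This leads to the question that we address:

> *Is there a mixed timing equilibrium that can be verified without solving the game?*

### 1.1 Our Contributions

We exhibit such an equilibrium. Write $c$ for the cost of voting, and $q_1,q_2$ for the probabilities that the uninformed voter arrives early and late.

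**Mixed timing.** Suppose that each informed voter votes early with probability $p$, and otherwise votes late unless she is two votes behind. The informed voters then cancel each other, and the uninformed voter decides the election. Voting early gains exactly $q_2$, and waiting saves exactly $cpq_1/2$. Theorem 4.4 shows that, for any $q_1\in(0,1]$ and $p\in(0,1)$, this profile is an equilibrium whenever
$$0\le c\le \frac{p(1-q_1)}2\qquad\text{and}\qquad q_2=\frac{cpq_1}{2}.$$
The whole proof consists of Lemma 3.1 and the paragraphs following Theorem 4.4. It uses no other result in this paper or elsewhere.

**Scope.** Theorem 4.10 of [YA+24] asserts that equilibria with $p\in(0,1)$ exist when $q_1>0$. (Its printed conclusion has $q_1$ in place of the early-voting probability, an evident misprint.) The proof there chooses all three of $c,q_1,q_2$. Theorem 4.4 allows both $q_1$ and $p$ to be prescribed, and covers a nonempty open set of parameters. Proposition 4.5 allows $q_2$ to be prescribed as well, leaving only the cost to be chosen. Some restriction on the cost is necessary.

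**Pure timing.** A symmetry argument gives the utility difference between voting early and waiting (Proposition 4.1). From it we recover the other two theorems of [YA+24]. Theorem 4.2 shows that informed voters vote early when $q_1=0<q_2$, under a stated condition on off-path beliefs. Theorem 4.3 characterizes the symmetric equilibria in which waiting is strictly better when $q_1>0$.

### 1.2 Related Work

The closest work is [YA+24], and we know of no other proof of its main theorem. The model and the three kinds of equilibria are due to its authors. So are the formulas in Propositions 3.2 and 4.1, which we rederive. Table 1 compares the two arguments for mixed timing.

| Publication | Second-turn play | First-turn comparison | Example provided |
|---|---|---|---|
| **This work** | pure | $q_2$ against $cpq_1/2$ | a family covering all $q_1>0$ and $p\in(0,1)$ |
| Yaish et al. [YA+24] | randomized | two sums of eight terms | one numerical profile (see Remark 4.6) |

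*Table 1: Arguments for the existence of mixed timing equilibria.*

**Exogenous timing.** Weighing the cost of a vote against its chance of making or breaking a tie is the standard approach to costly voting; see Palfrey and Rosenthal [PR83]. Lemma 3.1 is this principle. Battaglini [Bat05] and Desmedt and Elkind [DE10] study abstention when the voting order is fixed, so their voters face no timing decision.

**Endogenous timing.** Dekel and Piccione [DP14], González-Díaz, Herold and Domínguez [GH+16], and Tsang and Larson [TL17] let voters choose their turn. In their elections with three or more candidates, a late voter benefits from learning which candidates are viable. In the equilibrium constructed here, the only benefit of waiting is the saved cost.

**Empirical & experimental works.** The bandwagon assumption is motivated by findings such as those of Zou, Meir and Parkes [ZM+15], who observe that responses to open Doodle polls correlate with earlier responses. We refer to [YA+24] for further evidence and for applications to blockchain governance.

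## 2 Preliminaries

We recall the game analyzed in [YA+24].

**Voting mechanism.** Three voters decide between $\mathtt F$ and $\mathtt A$ over two turns, called *early* and *late*. Each casts at most one ballot, which cannot be changed. Moves within a turn are simultaneous. The alternative with more ballots wins, and a fair coin breaks ties.

**Interim tally.** The number of early ballots for each side is announced between the turns. The identities of those who cast them stay hidden.

**Uninformed voter.** One voter is played by nature. It votes early with probability $q_1$, votes late with probability $q_2$, and abstains with probability $q_\varnothing=1-q_1-q_2\ge0$. When voting late, it supports the leader of the interim tally. When voting early, or when that tally is tied, it tosses a fair coin.

**Informed voters.** One informed voter supports $\mathtt F$ and the other supports $\mathtt A$. Both know the parameters. Each either votes early for her side or waits. If she waits, she sees the tally and then votes for her side or abstains. She receives $1$ if her side wins and $-1$ if it loses, and pays $c\in[0,1)$ if she votes.

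### 2.1 Solution Concept

**Definition 2.1 (WPBE).** A *weak perfect Bayesian equilibrium* consists of strategies and beliefs such that:

- beliefs follow Bayes' rule at each information set reached with positive probability;
- from each information set onward, the strategy of the voter who moves maximizes her expected utility under her beliefs.

As in [YA+24], we consider *symmetric* profiles, in which the informed voters use the same strategy with the two sides exchanged. Moves of nature that have probability zero are omitted from the game.

### 2.2 Timing Game

**Notations.** We take the viewpoint of one informed voter and call the other her *opponent*. The tally $\langle i,j\rangle$ has $i$ ballots for her side and $j$ against it. The *result* $R\in\{-1,0,1\}$ is the sign of her side's final margin. Her expected utility is therefore
$$\mathbb E[R]-c\cdot\Pr[\text{she votes}].$$
She votes early with probability $p$. If she waits, her information set is one of the tallies $\langle0,0\rangle$, $\langle1,0\rangle$, $\langle0,1\rangle$, $\langle1,1\rangle$, $\langle0,2\rangle$.

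**Solving the game.** Her beliefs are obtained by conditioning on having waited and on the tally, whenever this is possible. By backward induction, it then suffices to check that her late actions are optimal, and that her first-turn choice is optimal given those actions.

## 3 Information Set Analysis

Call a voter who has waited *pivotal* if the final ballots of the other two voters leave her side tied or one vote behind.

**Lemma 3.1.** *If a voter who has waited is pivotal with probability $w$, then voting instead of abstaining changes her expected utility by $w-c$.*

*Proof.* Nobody can react to a late ballot, so it raises the final margin by one. This raises $R$ by one if the margin was $0$ or $-1$, and leaves $R$ unchanged otherwise. ∎

This lemma is all that the main theorem needs, and the reader may go directly to Theorem 4.4. The intervening material concerns general symmetric profiles.

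**Sets with dominated strategies.** At $\langle1,1\rangle$ and $\langle0,2\rangle$ both other voters have voted, and $w$ equals $1$ and $0$, respectively. We therefore take all strategies to vote at $\langle1,1\rangle$ and abstain at $\langle0,2\rangle$. Optimality forces this, except at $\langle0,2\rangle$ when $c=0$, where the choice affects no utility.

**Sets with undominated strategies.** Let $x,f,a$ be the probabilities of voting at $\langle0,0\rangle$, $\langle1,0\rangle$, $\langle0,1\rangle$, respectively. Say that such a probability *follows the threshold* $w$ if it equals $1$ when $c<w$ and $0$ when $c>w$. By Lemma 3.1, a late action is optimal exactly when it follows the probability of being pivotal. These probabilities agree with the thresholds in [YA+24, Propositions 3.1–3.3], and we compute them in Appendix A.

**Proposition 3.2.** *At each of these three tallies that a waiting voter reaches with positive probability, she is pivotal with probability*
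$$w_{00}=1-\frac{q_2}{2(1-q_1)},\qquad w_{10}=a,\qquad w_{01}=\frac{(1-p)\frac{q_1}{2}(1-f)+p\,q_\varnothing}{(1-p)\frac{q_1}{2}+p(1-q_1)}.$$

## 4 Timing Game Analysis

We now turn to the first turn. The main theorem is proved in place, and the other results are proved in Appendix A.

### 4.1 Utility of Voting Early and Waiting

Let $\Delta$ be the expected utility of voting early minus that of waiting. By symmetry, getting ahead of a waiting opponent is worth as much as keeping up with an early one. This gives a compact form of [YA+24, Corollary 4.3].

**Proposition 4.1.** *In a symmetric profile, $\Delta=G-c\pi$, where $G=q_2+q_\varnothing(1-a)$ and*
$$\pi=(1-p)\Big[(1-q_1)(1-x)+\frac{q_1}2(2-a-f)\Big]+p\Big[(1-q_1)(1-a)+\frac{q_1}2\Big]$$
*is the probability that a waiting voter abstains.*

### 4.2 Equilibria Analysis

**Early voting.** The first result corresponds to [YA+24, Theorem 4.6]. A WPBE leaves off-path beliefs free, so we specify them. Bayes' rule forces the same beliefs at any tally that is reached.

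**Theorem 4.2.** *Let $q_1=0<q_2$, and suppose that a waiting voter assigns probability $q_2$ to a late uninformed arrival at both $\langle0,0\rangle$ and $\langle0,1\rangle$. A symmetric profile is a WPBE with these beliefs if and only if $p=1$, $x$ follows the threshold $1-q_2/2$, and $a$ follows the threshold $1-q_2$.*

**Late voting.** The next result gives [YA+24, Theorem 4.7] as a necessary and sufficient condition.

**Theorem 4.3.** *Let $q_1>0$. A symmetric profile is a WPBE in which waiting is strictly better than voting early if and only if $p=0$, $a=c$, $f=1-c$, $x$ follows the threshold $w_{00}$ (when $q_1<1$), and*
$$c\Big(q_\varnothing+\frac{q_1}2+(1-q_1)(1-x)\Big)>1-q_1.\tag{1}$$
*For each arrival distribution with $q_1>0$, such an equilibrium exists for all $c<1$ close enough to $1$.*

For $0<q_1<1$, substituting $x=0$ and $x=1$ gives two regimes:

- The high cost regime, with $x=0$, is given by $c\ge w_{00}$ and $c>\frac{1-q_1}{2-3q_1/2-q_2}$.
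- The low cost regime, with $x=1$, is given by $\frac{1-q_1}{1-q_1/2-q_2}<c\le w_{00}$.

Up to endpoints, these are the cost ranges in [YA+24, Propositions 4.8 and 4.9]. The radicals in those statements are the values of $q_1$ at which each fraction equals $w_{00}$.

**Mixed timing.** We come to the main theorem. Let $s_p$ be the following strategy: *vote early with probability $p$; after waiting, vote unless the tally is $\langle0,2\rangle$.*

**Theorem 4.4 (Main theorem).** *Let $q_1\in(0,1]$ and $p\in(0,1)$. Choose any cost with $0\le c\le p(1-q_1)/2$, and put $q_2=cpq_1/2$. Then it is a WPBE for both informed voters to play $s_p$. In this equilibrium, each votes early with positive probability and late with positive probability.*

*Proof.* Since $q_2\le c\le(1-q_1)/2$, the parameters are admissible and $q_\varnothing\ge(1-q_1)/2$. Hence $c\le p\,q_\varnothing$. As $0<p<1$, every information set is reached, and Bayes' rule determines the beliefs.

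*Second turn.* We apply Lemma 3.1 to a voter who has waited.

- At $\langle0,2\rangle$ she is never pivotal, so abstaining is optimal.
- At $\langle1,0\rangle$ and $\langle1,1\rangle$, the uninformed voter has supported her, and her opponent has voted or is about to. She is surely pivotal, so voting is optimal.
- At $\langle0,0\rangle$ and $\langle0,1\rangle$, she is pivotal whenever the uninformed voter abstains. Given $\langle0,0\rangle$, which occurs only if $q_1<1$, this has probability $q_\varnothing/(1-q_1)\ge q_\varnothing$. Given $\langle0,1\rangle$, it has probability $p\,q_\varnothing/\Pr[\langle0,1\rangle\mid\text{she waits}]\ge p\,q_\varnothing$. Both are at least $c$, so voting is optimal.

*First turn.* An informed voter abstains only when two ballots oppose her, so adding her missing ballot to the final count would not change $R$. We may thus count both informed ballots. They cancel, and $R$ is the uninformed ballot: $+1$, $-1$, or $0$ if none is cast.

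Let $e,e'\in\{0,1\}$ indicate early votes by our voter and by her opponent. An early uninformed ballot has mean $0$. A late one follows the tally and has mean $e-e'$. Therefore
$$\mathbb E[R\mid e,e']=q_2(e-e'),$$
and voting early adds $q_2$ to the expected result. Waiting saves the cost exactly when the tally is $\langle0,2\rangle$, which has probability $pq_1/2$. Since $q_2=c\cdot pq_1/2$, she is indifferent, so $s_p$ is optimal.

Finally, both informed voters vote early with probability $p^2$. With probability $(1-p)^2$ both wait, and then both vote late. ∎

For example, take $q_1=p=\frac12$, $c=\frac1{10}$ and $q_2=\frac1{80}$. The equation for $q_2$ is not a knife-edge condition, since it can be read as defining $p=2q_2/(cq_1)$. The theorem thus covers the open set of parameters with $c>0$, $0<2q_2<cq_1$ and $c^2q_1<q_2(1-q_1)$, which contains this example.

Intuitively, the first turn is an anti-coordination game of the hawk–dove type [MP73]. After adding $c$ to every entry, our voter's utilities are as follows.

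| | Opponent votes early | Opponent waits |
|---|---|---|
| **Vote early** | $0$ | $q_2$ |
| **Wait** | $cq_1/2-q_2$ | $0$ |

If other second-turn behavior is allowed, the whole arrival distribution can be prescribed.

**Proposition 4.5.** *For every arrival distribution with $q_1>0$ and every $p\in(0,1)$, some cost $c\in[0,1)$ admits a symmetric WPBE with early-voting probability $p$. If $q_2>0$, this cost is positive.*

The cost cannot be prescribed as well. By Proposition 4.1, $c<q_2$ gives $\Delta>0$, which rules out mixing. Similarly, $q_1=1$ gives $\Delta\le-cp/2$, so the zero cost in Theorem 4.4 at $q_1=1$ is unavoidable.

**Remark 4.6.** The argument in the arXiv version of [YA+24] ends with an example in which $c=\frac12$, $q_1=\frac{43}{64}$, $q_2=\frac{169}{768}$ and $x=\frac{107}{252}$. These parameters give $w_{00}=\frac{335}{504}>c$, which forces $x=1$. That particular profile is therefore not a WPBE. The existence statement itself is correct, as Theorem 4.4 shows.

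## 5 Conclusion

In the two-turn, three-voter game, mixed timing needs no randomization in the second turn. For suitable parameters, it is enough that informed voters skip the ballots that come after a certain defeat. An early vote then wins over a late uninformed voter, while waiting avoids a wasted cost. The equation $q_2=cpq_1/2$ balances these two gains.

## References

[Nas51] J. Nash. "Non-cooperative games." *Annals of Mathematics* 54 (1951).

[AD54] K. J. Arrow and G. Debreu. "Existence of an equilibrium for a competitive economy." *Econometrica* 22 (1954).

[MP73] J. Maynard Smith and G. R. Price. "The logic of animal conflict." *Nature* 246 (1973).

[PR83] T. R. Palfrey and H. Rosenthal. "A strategic calculus of voting." *Public Choice* 41 (1983).

[Bat05] M. Battaglini. "Sequential voting with abstention." *Games and Economic Behavior* 51 (2005).

[DE10] Y. Desmedt and E. Elkind. "Equilibria of plurality voting with abstentions." arXiv:1001.4939 (2010).

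[DP14] E. Dekel and M. Piccione. "The strategic dis/advantage of voting early." *American Economic Journal: Microeconomics* 6.4 (2014).

[ZM+15] J. Zou, R. Meir and D. Parkes. "Strategic voting behavior in Doodle polls." *CSCW* (2015).

[GH+16] J. González-Díaz, F. Herold and D. Domínguez. "Strategic sequential voting." BERG Working Paper 113 (2016).

[TL17] A. Tsang and K. Larson. "If you like it, then you shoulda put a sticker on it: A model for strategic timing in voting" (2017).

[YA+24] A. Yaish, S. Abramova and R. Böhme. "Strategic vote timing in online elections with public tallies." arXiv:2402.09776 (2024).

## A Proofs

We prove the complementary results here. None of them is used in Theorem 4.4.

**Proof of Proposition 3.2.** At $\langle0,0\rangle$, the opponent's final contribution to the margin is $0$ or $-1$. In either case our voter is surely pivotal if the uninformed voter abstains, and pivotal with probability $\frac12$ if it arrives late. A late arrival has conditional probability $q_2/(1-q_1)$, which gives $w_{00}$.

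At $\langle1,0\rangle$, the ballot is the uninformed voter's. Our voter is pivotal exactly when her opponent, who sees $\langle0,1\rangle$, votes. This gives $w_{10}=a$.

The tally $\langle0,1\rangle$ arises in two ways. With probability $(1-p)q_1/2$ the ballot is the uninformed voter's, and with probability $p(1-q_1)$ it is the opponent's. Any further ballot by the other two goes against our voter, so she is pivotal exactly when there is none. The corresponding joint probabilities are $(1-p)(q_1/2)(1-f)$ and $p\,q_\varnothing$, which gives $w_{01}$. ∎

**Proof of Proposition 4.1.** Suppose that our voter votes early and her opponent waits.

- If the uninformed voter arrives early, its coin decides the election, since the opponent votes at $\langle1,1\rangle$. The expected result is $0$.
- If it arrives late, it follows our voter, and the result is $1$.
- If it abstains, the opponent ties with probability $a$, and the expected result is $1-a$.

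The expected result is thus $G$. By symmetry, it is $-G$ when the roles are reversed, and $0$ when both make the same first-turn choice. So voting early adds $G$ to the expected result, whichever choice the opponent makes. It also raises the probability of paying $c$ from $1-\pi$ to $1$.

It remains to compute $\pi$. If the opponent waits, a waiting voter sees $\langle0,0\rangle$, $\langle1,0\rangle$, $\langle0,1\rangle$ with probabilities $1-q_1$, $q_1/2$, $q_1/2$. If the opponent votes early, she sees $\langle0,1\rangle$, $\langle1,1\rangle$, $\langle0,2\rangle$ with the same probabilities. Weighting her abstention probabilities accordingly gives the formula. ∎

**Proof of Theorem 4.2.** A waiting voter can see only $\langle0,0\rangle$ and $\langle0,1\rangle$. Under the stated beliefs, the argument for Proposition 3.2 makes her pivotal with probabilities $1-q_2/2$ and $1-q_2$. Her late actions are therefore optimal exactly when they follow the stated thresholds.

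For such actions, $a>0$ implies $c\le1-q_2<1-q_2/2$ and hence $x=1$. Thus $x\ge a$ in all cases, and
$$\pi=(1-p)(1-x)+p(1-a)\le 1-a\le G.$$
It follows that $\Delta\ge(1-c)G\ge(1-c)q_2>0$. The first-turn choice is therefore optimal exactly when $p=1$. ∎

**Proof of Theorem 4.3.** In a WPBE with $\Delta<0$ we have $p=0$, and also $c>0$ because $G\ge0$. By Proposition 3.2, $f$ follows the threshold $a$, and $a$ follows the threshold $1-f$.

- If $a>c$, then $f=1$, so $a=0$, a contradiction.
- If $a<c$, then $f=0$, so $a=1$, a contradiction.

Hence $a=c\in(0,1)$, and mixing at $\langle0,1\rangle$ requires $f=1-c$. Conversely, when $p=0$ these values make the voter indifferent at both tallies. The only other second-turn condition is that $x$ follows $w_{00}$ when $\langle0,0\rangle$ can occur. With these values, Proposition 4.1 reads
$$\Delta=1-q_1-c\Big(q_\varnothing+\frac{q_1}2+(1-q_1)(1-x)\Big),$$
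so $\Delta<0$ is equivalent to (1). This proves both directions.

For existence, let $c$ be close to $1$. If $q_2=0$ then $x=1$ is optimal, and if $q_2>0$ then $x=0$ is optimal. In both cases the coefficient of $c$ in (1) is at least $1-q_1+q_1/2$, so (1) holds once $c$ is close enough to $1$. ∎

**Proof of Proposition 4.5.** If $q_2=0$, apply Theorem 4.4 with $c=0$. Now let $q_2>0$. We use the fixed-point method of Nash [Nas51], letting the cost adjust in the manner of a price in Arrow and Debreu [AD54].

With $p$ fixed, all five tallies have positive probability. For $z=(x,f,a,c)\in[0,1]^4$, the formulas of Propositions 3.2 and 4.1 define a continuous function
$$g(z)=(w_{00}-c,\;w_{10}-c,\;w_{01}-c,\;\Delta).$$
Brouwer's theorem states that every continuous map from $[0,1]^n$ to itself has a fixed point. Apply it to $z\mapsto z+g(z)$, with each coordinate truncated to $[0,1]$. At a fixed point, $g_i>0$ implies $z_i=1$, and $g_i<0$ implies $z_i=0$. In particular, $x,f,a$ follow their thresholds.

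If $c=0$, then $\Delta\ge q_2>0$, which implies $c=1$, a contradiction. If $c=1$, then $x=a=0$, because $p,q_2>0$ give $w_{00},w_{01}<1$. Then $f=0$ too, and $\Delta=(1-q_1)-(1-pq_1/2)<0$. This implies $c=0$, again a contradiction.

Therefore $0<c<1$ and $\Delta=0$. Both first-turn actions are optimal, so the profile is a WPBE. ∎
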